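# Backstepping Design for Incremental Input-to-State Stabilization of Unknown Lipschitz Systems: The Sharp Overshoot Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exponential incremental input-to-state stability ($\delta$-ISS) bounds the distance between two trajectories by a decaying multiple of their initial distance plus a gain on their input mismatch. We determine how large this multiple, the overshoot, has to be for strict-feedback systems with $h$ stages, known constant input gains, and unknown drifts with a known Lipschitz bound. An explicit backstepping law renders all such systems globally $\delta$-ISS, with no data, offset or failure probability. For unit input gains and a fixed Lipschitz bound and decay rate, its overshoot is at most $\exp\big(\frac{\pi}{3}h^{3/2}+O(h\log h)\big)$. The exponent $3/2$ and the constant $\pi/3$ are optimal when the external input is additive and unrestricted in amplitude. For some plant in the class, no causal state feedback improves on them, even with exact knowledge of the plant. We also obtain the dependence on the Lipschitz bound and the rate, and illustrate the results in two analytical case studies.

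## 1 Introduction

Incremental stability asks that the trajectories of a system approach one another. Its version with inputs, $\delta$-ISS [2], underlies the construction of symbolic models [3], whose resolution depends on the constants in the stability estimate. For known strict-feedback systems, incremental stability can be enforced by backstepping [4].

For unknown strict-feedback systems, Sundarsingh, Dey and Jagtap [1, Theorem 4.1] combine backstepping with Gaussian process (GP) regression. They obtain incremental input-to-state *practical* stability ($\delta$-ISpS), with probability $1-\epsilon$, in a transformed metric, on a compact set assumed to be invariant. Their estimate contains an offset, which is larger in the deterministic version. Sangeerth, Ghosh and Jagtap [5] recently removed the offset and proved invariance, but they require an input matrix of full row rank. This excludes strict-feedback systems with two or more stages. Other data-driven designs rely on polynomial dynamics or a known dictionary of nonlinearities [6, 7].

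For the usual smooth kernels, the norm bound assumed in [1] implies a Lipschitz bound. Linear high-gain feedback is known to dominate triangular Lipschitz terms [8, 9], and the same argument applies to the difference of two trajectories. We therefore do not claim the mere existence of an offset-free controller as new. The question is its cost. With $h$ stages, the gain rule of [1] can produce gains that are doubly exponential in $h$. The standard high-gain design, with coincident poles and a quadratic Lyapunov function, has gain and overshoot $e^{\Omega(h^2)}$. Both facts are verified in Section 6.

Methods for lowering such gains have been developed for observers [10, 11]. The theory of peaking [12, 13, 14] shows that fast decay forces large transients, and [15] gives the sharp order of the overshoot in the decay rate for a fixed linear system. To our knowledge, the overshoot forced by the nonlinearities, and its growth with $h$, had not been determined.

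In this paper, we determine it up to a factor $h^{O(h)}$. Theorem 4.2 shows that backstepping gains growing like $e^{(\pi/2)\sqrt k}$ along the stages give global exponential $\delta$-ISS in the Euclidean norm for Lipschitz drifts. For unit input gains and a fixed Lipschitz bound and rate, the feedback gain and the overshoot are at most $\exp\big(\frac\pi3h^{3/2}+O(h\log h)\big)$. Theorem 5.4 gives the matching worst-case lower bound on the overshoot, for additive external inputs of unrestricted amplitude. It covers nonlinear, dynamic and learning controllers.

The spacing of our gains is the tapered exponential clustering known from rational approximation [16, 17]. The last step of the lower bound borrows the touching argument of viscosity comparison principles.

## 2 Incremental Input-to-State Stability and Overshoot

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $\|\cdot\|_\infty$ for the essential supremum of a signal, $\delta_{ij}$ for the Kronecker symbol, and $\mathrm i$ for the imaginary unit. Logarithms are natural. The letter $C$ denotes absolute constants, whose values may differ between statements.

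### 2.2 Control System

We consider systems with state in $\mathbb R^d$, driven by external inputs $\hat\upsilon$ from the set $\mathcal U$ of all measurable, essentially bounded signals with values in $\mathbb R^n$. The trajectory from $x$ under $\hat\upsilon$ is denoted by $\xi_{x\hat\upsilon}$.

**Definition 2.1** ([1, 2]). A system is $\delta$-ISpS in the Euclidean metric if there are $\beta\in\mathcal{KL}$, $\gamma\in\mathcal K_\infty$ and $c\ge0$ such that
$$\|\xi_{x\hat\upsilon}(t)-\xi_{x'\hat\upsilon'}(t)\|\le\beta(\|x-x'\|,t)+\gamma(\|\hat\upsilon-\hat\upsilon'\|_\infty)+c$$
for all $x,x',\hat\upsilon,\hat\upsilon'$ and $t\geq 0$. It is $\delta$-ISS if $c=0$.

**Definition 2.2.** A system has *overshoot at most $M$ at rate* $\lambda\ge0$ if, for all $x,x',\hat\upsilon$ and $t\ge0$,
$$\|\xi_{x\hat\upsilon}(t)-\xi_{x'\hat\upsilon}(t)\|\le Me^{-\lambda t}\|x-x'\|.\tag{1}$$

## 3 System Description

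### 3.1 Strict-Feedback Form

As in [1], the plant is
$$\dot\xi_i=f_i(\nu_i)+b_i\xi_{i+1}\quad(1\le i<h),\qquad \dot\xi_h=f_h(\nu_h)+b_h\upsilon,\tag{2}$$
where $h\ge2$, $\xi_i\in\mathbb R^n$ and $\nu_i=(\xi_1,\dots,\xi_i)$. We put $\bar b_1=1$ and $\bar b_{i+1}=b_1\cdots b_i$.

**Assumption 3.1.** The constants $b_i\ne0$ are known. The maps $f_i$ are unknown and locally Lipschitz. For a known $L>0$ and some $c_f\ge0$,
$$\|f_i(\nu)-f_i(\nu')\|\le L\|\nu-\nu'\|+c_f\qquad\text{for all }i,\nu,\nu'.\tag{3}$$

The main case is $c_f=0$. For a rate $\lambda\ge0$, both of our bounds are expressed through
$$\Lambda=\max\{L,\lambda\},\qquad u_0=\log\frac\Lambda L,\qquad \varphi(t)=\sqrt{u_0^2+\frac{\pi^2t}{4}},$$
$$\theta_k=Le^{\varphi(k)},\qquad \mathcal M=\prod_{k=1}^{h-1}\frac{\theta_k}{|b_k|}.\tag{4}$$
Note that $\theta_0=\Lambda$ and $\theta_h/\theta_0\le e^{\pi\sqrt h/2}$.

### 3.2 Gaussian Process Priors

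The hypothesis of [1] is a bound on a reproducing kernel Hilbert space (RKHS) norm. The following standard fact relates it to (3).

**Lemma 3.2.** Suppose that each component of $f_i$ has norm at most $B$ in the RKHS of a kernel $k$ with
$$\big(k(\nu,\nu)-2k(\nu,\nu')+k(\nu',\nu')\big)^{1/2}\le l\|\nu-\nu'\|+r.$$
Then $f_i$ satisfies (3) with $L=\sqrt nBl$ and $c_f=\sqrt nBr$.

*Proof.* The left-hand side is the RKHS norm of $k(\cdot,\nu)-k(\cdot,\nu')$. Apply the reproducing property and the Cauchy–Schwarz inequality. ∎

One can take $r=0$ for the linear kernel and for every twice continuously differentiable stationary kernel. This includes the squared-exponential kernel and the Matérn kernels of smoothness greater than one. Every bounded kernel satisfies the hypothesis with some $r$.

## 4 Backstepping Control Design Scheme

Define the gains and the associated polynomial by
$$\lambda_k=16h^2\theta_k\quad(0\le k\le h),\qquad p(s)=\prod_{k=1}^h(s+\lambda_k)=\sum_{k=0}^ha_ks^k.\tag{5}$$
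Since $p$ has negative real roots, its coefficients are log-concave by Newton's inequalities. Hence, for $1\le j\le h$,
$$\frac1{h\lambda_h}\le\frac{a_h}{a_{h-1}}\le\frac{a_j}{a_{j-1}}\le\frac{a_1}{a_0}=\sum_{k=1}^h\frac1{\lambda_k}\le\frac h{\lambda_0}=\frac1{16h\Lambda}.\tag{6}$$
Let $A_0$ be the companion matrix with ones on the superdiagonal and last row $-(a_0,\dots,a_{h-1})$. Let $A=SA_0S^{-1}$, where $S=\operatorname{diag}(a_1,\dots,a_h)$. The design rests on the following resolvent estimate.

**Lemma 4.1.** The quantity $g=\sup_{\operatorname{Re}s=-\Lambda}\|(sI-A)^{-1}\|$ satisfies
$$g\le\frac1{4L}\qquad\text{and}\qquad g\le\frac{2h^22^{h/2}}{\lambda_0}.$$

*Proof.* Solving $(sI-A_0)E=\mathbf e_i$, where $\mathbf e_i$ is the $i$th unit vector, gives
$$\big[(sI-A_0)^{-1}\big]_{ji}=\frac1{s\,p(s)}\times\begin{cases}\ \ \sum_{k\ge i}a_ks^{k+j-i},&j\le i,\\[2pt]-\sum_{k<i}a_ks^{k+j-i},&j>i.\end{cases}\tag{7}$$
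The corresponding entry for $A$ has the extra factor $a_j/a_i$. In each term of (7), $i$ lies between $j$ and $k$, and $1\le k+j-i\le h$. Log-concavity therefore gives $a_ja_k/a_i\le a_{k+j-i}$. With $x=|s|$, every entry of $(sI-A)^{-1}$ has modulus at most
$$\frac{p(x)-p(0)}{x\,|p(s)|}\le\frac h{\max\{x,\lambda_0\}}\,\frac{p(x)}{|p(s)|}.$$
Here we used $1-p(0)/p(x)\le\min\{1,x\sum_k\lambda_k^{-1}\}$.

For $\operatorname{Re}s=-\Lambda$ we have
$$|s+\lambda_k|^2=x^2+\lambda_k^2-2\Lambda\lambda_k\ge(x^2+\lambda_k^2)(1-2\Lambda/\lambda_k).$$
By (6), $|p(s)|\ge(1-\frac1{8h})^{1/2}|p(\mathrm ix)|\ge0.9\,|p(\mathrm ix)|$. The norm of an $h\times h$ matrix is at most $h$ times its largest entry in modulus, so
$$g\le\sup_{x>0}\frac{h^2}{0.9\max\{x,\lambda_0\}}\,\frac{p(x)}{|p(\mathrm ix)|}.\tag{8}$$
The second claim follows from $p(x)\le2^{h/2}|p(\mathrm ix)|$.

For the first claim, put $u=\log\frac{x}{16h^2L}$ and
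$$q(v)=\log(1+e^{-|v|})-\tfrac12\log(1+e^{-2|v|})=\tfrac12\log(1+\operatorname{sech}v).$$
Then
$$\log\frac{p(x)}{|p(\mathrm ix)|}=\sum_{k=1}^hq(u-\varphi(k)).$$
The function $q$ decreases in $|v|$ and satisfies $0\le q(v)\le e^{-|v|}$. Expanding the logarithms gives
$$\int_{\mathbb R}q=2\Big(\frac{\pi^2}{12}-\frac{\pi^2}{48}\Big)=\frac{\pi^2}8.$$
The function $t\mapsto q(u-\varphi(t))$ is unimodal, so its sum over the positive integers is at most its maximum plus its integral. Substitute $y=\varphi(t)$, so that $dt=\frac8{\pi^2}y\,dy$, and use $y\le\max\{u,u_0\}+(y-u)_+$. This gives
$$\sum_{k=1}^hq(u-\varphi(k))\le\frac{\log2}2+\frac8{\pi^2}\int_{u_0}^\infty q(u-y)\,y\,dy\le\frac{\log2}2+\max\{u,u_0\}+\frac8{\pi^2}.$$
Since $\sqrt2\,e^{8/\pi^2}<3.2$, we obtain
$$\frac{p(x)}{|p(\mathrm ix)|}\le\frac{3.2\max\{x,\lambda_0\}}{16h^2L}.$$
Inserting this in (8) proves $g\le1/(4L)$. ∎

We can now state the first main result.

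**Theorem 4.2.** Let the system (2) satisfy Assumption 3.1, and choose $\lambda\ge0$ so that $\Lambda\ge\max_{k<h}|b_k|$. With the gains (5) and $\psi_0=0$, define
$$\psi_i=-\frac1{b_i}\Big(\lambda_i(\xi_i-\psi_{i-1})-\sum_{j=1}^{i-1}\frac{\partial\psi_{i-1}}{\partial\xi_j}b_j\xi_{j+1}\Big)\quad(1\le i\le h),\qquad\upsilon=\psi_h+\frac{\hat\upsilon}{b_h}.\tag{9}$$
Then, for all $x,x'\in\mathbb R^{hn}$, $\hat\upsilon,\hat\upsilon'\in\mathcal U$ and $t\ge0$,
$$\|\xi_{x\hat\upsilon}(t)-\xi_{x'\hat\upsilon'}(t)\|\le Me^{-\Lambda t}\|x-x'\|+\frac\kappa\Lambda\|\hat\upsilon-\hat\upsilon'\|_\infty+\frac{2M}\Lambda c_f,\tag{10}$$
where $\kappa\le C^h$ and $M\le(Ch^2)^h\mathcal M$. In particular, the closed loop is globally $\delta$-ISpS, and it is globally $\delta$-ISS when $c_f=0$.

*Proof.* Identify $\bar b_j\xi_j$ with the monomial $s^{j-1}$. Induction on (9) shows that $-\bar b_{i+1}\psi_i$ corresponds to $\prod_{k=1}^i(s+\lambda_k)-s^i$. Thus
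$$\psi_h=-\frac1{\bar b_{h+1}}\sum_{j=1}^ha_{j-1}\bar b_j\xi_j.\tag{11}$$
The closed-loop vector field is locally Lipschitz with linear growth, so trajectories exist for all $t\ge0$.

Put $w_j=a_j\bar b_j$. By (6) and the condition on $\Lambda$, we have $|w_{j+1}|\le|w_j|/2$. For two trajectories, let
$$\varepsilon_j=w_j(\xi_j-\xi_j'),\qquad d_j=w_j\big(f_j(\nu_j)-f_j(\nu_j')\big).$$
Writing $A$ also for $A\otimes I_n$, we have
$$\dot\varepsilon=A\varepsilon+d+w_h\,\mathbf e_h\otimes(\hat\upsilon-\hat\upsilon').$$
By (3), $\|d_i\|\le L\sum_{j\le i}2^{j-i}\|\varepsilon_j\|+|w_i|c_f$. Young's convolution inequality gives $\|d\|\le2L\|\varepsilon\|+2|w_1|c_f$. Projecting $d$ onto the ball of radius $2L\|\varepsilon\|$, we can write
$$d=\Delta(t)\varepsilon+d^0,\qquad\|\Delta(t)\|\le2L,\qquad\|d^0\|\le2|w_1|c_f,$$
with $\Delta$ a measurable matrix function of rank at most one.

Let $\sigma=\|A\|+\Lambda+2L$ and $\kappa=2+4g\sigma$. We claim that the transition matrix $\Phi$ of $A+\Delta(t)$ satisfies
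$$\|\Phi(t,t_0)\|\le\kappa e^{-\Lambda(t-t_0)},\qquad t\ge t_0.\tag{12}$$
After a time shift, take $t_0=0$. Let $\dot z=(A+\Lambda I+\Delta)z$ and $\chi=z-e^{-\sigma t}z(0)$. Then $\chi(0)=0$ and
$$\dot\chi=(A+\Lambda I)\chi+\Delta\chi+(\sigma I+A+\Lambda I+\Delta)e^{-\sigma t}z(0).$$
The matrix $A+\Lambda I$ is Hurwitz. By Plancherel's theorem and causality, in $L^2[0,T]$,
$$\|\chi\|_{L^2}\le g\big(2L\|\chi\|_{L^2}+\sqrt{2\sigma}\,\|z(0)\|\big).$$
Lemma 4.1 gives $2Lg\le\frac12$, and so $\sqrt{2\sigma}\,\|z\|_{L^2}\le(1+4g\sigma)\|z(0)\|$. Hence
$$\|z(T)\|^2\le\|z(0)\|^2+2\sigma\|z\|_{L^2}^2\le\kappa^2\|z(0)\|^2,$$
which proves (12).

Now use variation of constants, together with $|w_h|\|\xi-\xi'\|\le\|\varepsilon\|\le|w_1|\|\xi-\xi'\|$. This yields (10) with $M=\kappa|w_1/w_h|=\kappa a_1/|\bar b_h|$.

It remains to bound the constants. By (6), every entry of $A$ is at most $h\lambda_h$ in modulus, so $\sigma\le2h^2\lambda_h$. The second bound of Lemma 4.1 gives
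$$\kappa\le2+16h^42^{h/2}e^{\pi\sqrt h/2}\le C^h.$$
Finally, $a_1\le h\lambda_2\cdots\lambda_h\le he^{\pi\sqrt h/2}\lambda_1\cdots\lambda_{h-1}$, which gives $M\le(Ch^2)^h\mathcal M$. ∎

**Remark 4.3.** By (6) and (11), the feedback is linear with norm at most $2\prod_{k=1}^h\lambda_k/|b_k|$. It uses no measurements of the $f_i$.

**Remark 4.4.** The proof uses (3) only along the two trajectories. If (3) is known only on a set $\mathcal X$, as in [1], then (10) holds as long as both trajectories remain in $\mathcal X$. For kernels with $r=0$ in Lemma 3.2, the offset vanishes. For rougher kernels, we make no comparison between our offset and the data-dependent offset of [1].

## 5 Optimality of the Design

We compare (9) with all controllers in which $\hat\upsilon$ enters additively, as it does in [1].

**Definition 5.1.** A controller $\upsilon(t)=\mathcal C[\xi](t)+\hat\upsilon(t)/b_h$ is *admissible* for a plant if the following hold.

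1. The map $\mathcal C$ sends each locally Lipschitz state curve to a measurable, locally bounded signal.
2. The restriction of $\mathcal C[\xi]$ to $[0,T]$ depends only on the restriction of $\xi$ to $[0,T]$.
3. For each initial state and each $\hat\upsilon\in\mathcal U$, the closed loop has a solution on $[0,\infty)$, which is unique on every $[0,T]$.

The map $\mathcal C$ may be nonlinear, time-varying or dynamic. It may depend on any data set, or on the plant itself.

### 5.1 A Worst-Case Plant

Fix $h$, $n$, the $b_i\neq0$ and $L>0$, and put $\alpha=L/2$. For $Y>0$ and $0\le k\le h$, let $\bar x^k=(kY,0,\dots,0)\in\mathbb R^{hn}$. Set all components of $f_i$ to zero except the first. Let $f_{i,1}$ be the function of least norm in the RKHS of $e^{-\|\nu-\nu'\|^2/2}$ on $\mathbb R^{in}$ such that, at the projection of each $\bar x^k$,
$$f_{i,1}=0,\qquad\frac{\partial f_{i,1}}{\partial\xi_{i,1}}=\alpha\delta_{ik},\qquad\text{and all other first partial derivatives vanish.}\tag{13}$$
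The Gram matrix of these finitely many functionals tends to the identity as $Y\to\infty$. So the interpolant exists for large $Y$, and its norm tends to $\alpha$. Fix $Y$ so that all these norms are at most $L$, and call the resulting plant $\Sigma^*$.

The plant $\Sigma^*$ is smooth. It satisfies (3) with $c_f=0$, by the scalar case of Lemma 3.2 with $l=1$ and $r=0$. Each $\bar x^k$ is an equilibrium for $\upsilon=0$.

Moreover, $\Sigma^*$ can be steered between any two states in any positive time. Indeed, (2) gives a triangular bijection between states and jets $(\xi_1,\dot\xi_1,\dots,\xi_1^{(h-1)})$. Any two jets can be joined by a polynomial curve $\xi_1$, and this curve determines a trajectory and its input.

Now fix an admissible controller for $\Sigma^*$ such that (1) holds for $x=0$, all sufficiently small $x'$, and all $\hat\upsilon$. Let $\xi$ and $\xi'$ start from $0$ and $(r,0,\dots,0)$ under a common input. Define
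$$e_j=\frac{\bar b_j(\xi'_{j,1}-\xi_{j,1})}r,\qquad m_j=\limsup_{r\downarrow0}\ \sup_{\hat\upsilon\in\mathcal U,\ t\ge0}e^{\lambda t}|e_j(t)|.$$
Then
$$m_1\ge1,\qquad m_j\le|\bar b_j|M.\tag{14}$$

The next lemma uses the external input to switch on an instability in stage $i$ at the moment when the error in that stage is largest.

**Lemma 5.2.** Let $1\le i<h$. For each $\tau\in[0,\infty]$ there is a function $y^\tau:[0,\infty)\to\mathbb R^h$, whose first $h-1$ components are Lipschitz, such that almost everywhere
$$\dot y^\tau_j=y^\tau_{j+1}+\alpha\delta_{ij}\mathbf 1_{[0,\tau)}\,y^\tau_i\quad(j<h),\qquad|y_j^\tau(t)|\le m_je^{-\lambda t}\quad(j\le h).\tag{15}$$
The initial values $y_j^\tau(0)$, $j<h$, do not depend on $\tau$, and $y_i^\tau(0)=m_i$. Furthermore,
$$m_{i+1}\ge(\alpha+\lambda)m_i\ge\tfrac12\Lambda m_i.\tag{16}$$

*Proof.* Choose $r_l\downarrow0$, inputs $\hat\upsilon_l$ and times $t_l$ such that $e^{\lambda t_l}|e_i(t_l)|\to m_i$. After choosing signs and a subsequence, the vectors $\pm e^{\lambda t_l}e(t_l)$ converge to a vector whose $i$th entry is $m_i$.

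Fix $\tau$, take $l$ large, and measure time from $t_l$. Continue $\xi$ as a plant trajectory that rests at $\bar x^i$ for $1/l\le t<\tau$ and at $\bar x^0$ for $t\ge\tau+1/l$. Steer it between these positions on the remaining intervals, whose total length is at most $2/l$. Let $\upsilon$ be the plant input of this trajectory.

Keep $\hat\upsilon_l$ up to $t_l$, replace it by $b_h(\upsilon-\mathcal C[\xi])$ for the next $l$ time units, and set it to zero afterwards. The new input belongs to $\mathcal U$. By causality and uniqueness, it leaves both trajectories unchanged up to $t_l$, and it produces the prescribed $\xi$ for the next $l$ time units.

Put $y^{(l)}(t)=\pm e^{\lambda t_l}e(t_l+t)$ for the new input. By the definition of $m_j$,
$$|y_j^{(l)}(t)|\le(m_j+o(1))e^{-\lambda t},$$
uniformly in $t$. By (1)–(3), the components with $j<h$ are Lipschitz, uniformly in $l$. While $\xi$ is at rest, (13), (1) and Taylor's formula show that $y^{(l)}$ satisfies the differential equations in (15) with an error $O(r_l)$. On the steering intervals the error is bounded uniformly in $l$.

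Pass to a subsequence along which the first $h-1$ components converge locally uniformly and the last converges weak-$*$ in $L^\infty$. The limit satisfies the integrated form of (15). Its initial values were fixed before $\tau$ was chosen.

For $\tau=\infty$, boundedness of $y_i^\infty$ gives
$$m_i=-\int_0^\infty e^{-\alpha t}y^\infty_{i+1}(t)\,dt\le\frac{m_{i+1}}{\alpha+\lambda}.$$
This proves (16). ∎

### 5.2 The Lower Bound

By (14) and (16), all the $m_j$ are positive. We next show that wherever $j\mapsto\log m_j$ has small curvature, it must have a large slope.

**Lemma 5.3.** Let $\rho\ge1$, $\omega>0$ and $J=\lceil3\rho\log h\rceil+1$. Suppose that $1\le i-J$, $i+J\le h$, and
$$m_{i+k}\le m_i\,\omega^ke^{k^2/(2\rho)}\qquad(|k|\le J).\tag{17}$$
Then $\omega\ge\alpha e^{\pi^2\rho/8}/(C_0h^2)$, where $C_0$ is an absolute constant.

*Proof.* The hypotheses imply $\rho\le h$ and $h\ge9$. Replace each $y_j^\tau(t)$ by $y_j^\tau(t/\omega)/(m_i\omega^{j-i})$. This replaces $\alpha$ by $\tilde\alpha=\alpha/\omega$ in the differential equations (15), and gives $|y^\tau_{i+k}|\le e^{k^2/(2\rho)}$ for $|k|\le J$. By (16) and (17), $\tilde\alpha\le e^{1/2}$, so $|\dot y_i^\tau|\le4$.

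Take $\tau=1/8$ in the new time. Since $y_i^\tau(0)=1$, we have $y_i^\tau\ge1/2$ on $[0,1/8]$. The difference $\eta=y^\tau-y^0$ satisfies
$$\dot\eta_j=\eta_{j+1}+\delta_{ij}d,\quad\eta_j(0)=0\quad(j<h),\qquad|\eta_{i+k}|\le2e^{k^2/(2\rho)}\quad(|k|\le J).$$
Here $d\ge\tilde\alpha/2$ on $[0,1/8)$, and $d=0$ afterwards.

Let $H_j$ and $D$ be the Laplace transforms of $\eta_j$ and $d$, which are analytic for $\operatorname{Re}s>0$. Put $F=sH_i$ and $G=-H_{i+1}$. Then
$$F+G=D,\qquad F=s^{1-k}H_{i+k}\ \ (-J\le k\le0),\qquad G=-s^{1-k}H_{i+k}\ \ (1\le k\le J).$$
Write $s=e^z$ with $z=u+\mathrm i\vartheta$, where $|u|\le U:=3\log h$ and $|\vartheta|\le\vartheta_0:=\frac\pi2-\frac1h$. Since $\cos\vartheta\ge1/(2h)$,
$$|s^{1-k}H_{i+k}(s)|\le4h\exp\Big(\frac{k^2}{2\rho}-ku\Big)=4h\exp\Big(\frac{(k-\rho u)^2}{2\rho}-\frac{\rho u^2}2\Big).$$
Choose $k=\lceil\rho u\rceil$ for $F$ when $u\le0$, and $k=\lfloor\rho u\rfloor+1$ for $G$ when $u\ge0$. We obtain
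$$|F(e^z)|\le7he^{-\rho u^2/2}\ \ (u\le0),\qquad|G(e^z)|\le7he^{-\rho u^2/2}\ \ (u\ge0).$$

Let $T(z)=\exp(\rho z^2/2-\cosh z)$. The product $F(e^z)T(z)$ on the left half of the rectangle, and $G(e^z)T(z)$ on the right half, have modulus at most
$$7h\exp\Big(-\frac{\rho\vartheta^2}2-\frac{\cosh u}{2h}\Big).$$
On the horizontal sides, $\rho\vartheta_0^2/2\ge\pi^2\rho/8-\pi/2$, because $\rho\le h$. On the sides $u=\pm U$, we have $\cosh U/(2h)\ge h^2/4\ge\pi^2\rho/8$. So the bound is at most $34he^{-\pi^2\rho/8}$ on the whole boundary of the rectangle.

Integrate $DT=FT+GT$ along the segment $u=0$. By Cauchy's theorem, the integral of $FT$ can be moved to the left half of the boundary, and that of $GT$ to the right half. Hence
$$\Big|\int_{-\vartheta_0}^{\vartheta_0}D(e^{\mathrm i\vartheta})\,T(\mathrm i\vartheta)\,d\vartheta\Big|\le34h\,(12\log h+2\pi)\,e^{-\pi^2\rho/8}.\tag{18}$$

On this segment, $T(\mathrm i\vartheta)=e^{-\rho\vartheta^2/2-\cos\vartheta}$ is positive, and it is at least $e^{-3/2}$ for $|\vartheta|\le h^{-1/2}$. For $|s|=1$ and $0\le t\le1/8$, we have $\operatorname{Re}e^{-st}\ge1/2$. Therefore $\operatorname{Re}D(e^{\mathrm i\vartheta})\ge\tilde\alpha/32$, and the left side of (18) is at least $\tilde\alpha e^{-3/2}/(16\sqrt h)$. It follows that $\tilde\alpha\le C_0h^2e^{-\pi^2\rho/8}$. ∎

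The second main result follows by comparing the $m_j$ with the products of the $\theta_j$.

**Theorem 5.4.** Let $h\ge2$, $n\ge1$, $L>0$, and let $b_1,\dots,b_h$ be nonzero. The plant $\Sigma^*$ has $L$-Lipschitz drifts, whose components have squared-exponential RKHS norm at most $L$. Let $\lambda\ge0$, and suppose that an admissible controller for $\Sigma^*$ achieves (1) for $x=0$, all sufficiently small $x'$, all $\hat\upsilon\in\mathcal U$ and all $t\ge0$. Then
$$M\ge h^{-Ch}\mathcal M.$$

*Proof.* Put $R=\log h$, and fix an absolute constant $K\ge11$ with $2^{K-10}>2C_0$. Let $J_*=\frac{32}{\pi^2}\varphi(h)R$. For $1\le j<h$, define
$$\omega_j=\begin{cases}\theta_jh^{-K},&j\le h-J_*,\\ \Lambda h^{-K},&j>h-J_*,\end{cases}\qquad\Omega_1=1,\qquad\Omega_{j+1}=\omega_j\Omega_j.$$
Let $i$ maximize $m_j/\Omega_j$ over $1\le j\le h$. We claim that $i=h$.

Suppose that $i<h$. Maximality and (16) give $\omega_i\ge m_{i+1}/m_i\ge\Lambda/2$. This forces
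$$i\le h-J_*,\qquad\varphi(i)\ge u_0+(K-1)R.$$
Set $\rho=\frac8{\pi^2}(\varphi(i)-8R)$, so that $\rho\ge\frac{16}{\pi^2}\log2>1$. The integer $J$ of Lemma 5.3 satisfies
$$J\le3\rho R+2\le\frac{32}{\pi^2}\varphi(i)R\le J_*,$$
and thus $i+J\le h$. Also,
$$u_0^2+\frac{\pi^2}4(i-J)\ge\varphi(i)^2-8R\varphi(i)\ge(\varphi(i)-8R)^2>u_0^2.$$
Hence $i-J\ge1$, and $\varphi'(t)=\pi^2/(8\varphi(t))\le1/\rho$ for all $t\ge i-J$.

Put $\omega=Le^{\varphi(i-1/2)}h^{-K}$. We have $\omega_j\le\theta_jh^{-K}$ for all $j$, with equality for $j\le i$. The bound on $\varphi'$ therefore gives, for $1\le l\le J$,
$$\log\frac{\omega_{i+l-1}}\omega\le\frac{l-1/2}\rho,\qquad\log\frac\omega{\omega_{i-l}}\le\frac{l-1/2}\rho.$$
Summing over $l$ and using maximality,
$$\frac{m_{i+k}}{m_i}\le\frac{\Omega_{i+k}}{\Omega_i}\le\omega^ke^{k^2/(2\rho)}\qquad(|k|\le J).$$
Lemma 5.3 now gives $\omega\ge\theta_ih^{-10}/(2C_0)$. But $\omega\le\theta_ih^{-K}$, which contradicts the choice of $K$. This proves the claim.

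By the claim and (14), $|\bar b_h|M\ge m_h\ge\Omega_hm_1\ge\Omega_h$. Fewer than $J_*$ indices $j<h$ exceed $h-J_*$, and each has $\log(\theta_j/\Lambda)\le\varphi(h)-u_0$. Moreover,
$$J_*(\varphi(h)-u_0)\le\frac{32}{\pi^2}R\,(\varphi(h)^2-u_0^2)=8hR.$$
Therefore $\Omega_h\ge h^{-(K+8)h}\theta_1\cdots\theta_{h-1}$, and the theorem follows. ∎

**Corollary 5.5.** Let $b_i=1$ and $\max\{L,\lambda\}\ge1$. Let $M^*$ be the infimum of the overshoots at rate $\lambda$ that admissible controllers can guarantee for all plants (2) with $L$-Lipschitz drifts. Whether or not the controller may depend on the plant,
$$\log M^*=(h-1)\log L+\sum_{k=1}^{h-1}\sqrt{u_0^2+\frac{\pi^2k}4}+O(h\log h),$$
with an absolute implied constant. In particular, for $L\ge1$ and $0\le\lambda\le L$,
$$M^*=L^{h-1}\exp\Big(\frac\pi3h^{3/2}+O(h\log h)\Big).$$

*Proof.* Combine Theorems 4.2 and 5.4, and use $\sum_{k<h}\sqrt k=\frac23h^{3/2}+O(\sqrt h)$. ∎

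For any fixed $L>0$ and $\lambda\ge0$, the two theorems likewise give $\log M^*=\frac\pi3h^{3/2}+O(h\log h)$. Indeed, $0\le\varphi(k)-\frac\pi2\sqrt k\le u_0$, and Theorem 4.2 may be applied at the rate $\max\{\lambda,1\}$.

**Remark 5.6.** Taking $\lambda=0$ covers non-exponential estimates. If an admissible controller renders $\Sigma^*$ $\delta$-ISS in the Euclidean metric with any $\beta$, then $\limsup_{r\downarrow0}\beta(r,0)/r\ge h^{-Ch}\mathcal M$.

**Remark 5.7.** Theorem 5.4 is a worst-case statement in the original coordinates, and its proof uses external inputs of arbitrarily large amplitude. It does not exclude a benefit from learning for particular plants, or when $\hat\upsilon$ is confined to a fixed bounded set.

## 6 Case Study

We give two analytical case studies, both with $n=1$ and $b_i=1$. They concern growth in $h$. The constants in (5) have not been tuned for small $h$.

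### 6.1 A Long Cascade

Let $L=1$, and compare three designs.

*The gain rule of [1].* Take zero GP means, and read the constants $L_{\psi_j\xi_k}$ of [1] as bounds on the absolute values of the partial derivatives. Let $g_i$ be the modulus of the coefficient of $\xi_1$ in the $i$th virtual control, the $h$th being the control itself. The rule requires the gain of stage $i$ to exceed $1+g_{i-1}$. Hence $g_1>1$ and $g_i>(1+g_{i-1})g_{i-1}$, so the feedback gain exceeds $2^{2^{h-2}}$.

*The standard high-gain design.* Take $p(s)=(s+\ell)^h$, certified by one quadratic Lyapunov function for the whole class. The class contains the plants with a single nonzero drift $f_i=\pm\xi_i$. By the equivalence between quadratic stability and the small-gain condition [18], a common strict quadratic Lyapunov function for $A_0\pm\mathbf e_i\mathbf e_i^\top$ forces $|[(sI-A_0)^{-1}]_{ii}|<1$ on the imaginary axis.

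By (7), the diagonal entries $i$ and $i+1$ differ by $a_is^{i-1}/p(s)$. For $i=\lfloor h/2\rfloor$ and $s=\mathrm i\ell$, this difference has modulus at least $2^{h/2}/((h+1)\ell)$. Thus $\ell>2^{h/2}/(2h+2)$, and the gain on $\xi_1$ is $\ell^h$. Evaluating the $(h,1)$ entry of (7) at $s=\ell$ shows that the overshoot is at least $2^{-h}\ell^{h-1}$, even for $f=0$. Both quantities are at least $2^{h^2/2-O(h\log h)}$.

*The design (9).* For $\lambda\le1$, the stage gains are $16h^2e^{(\pi/2)\sqrt k}$. The feedback gain and the overshoot are at most $\exp\big(\frac\pi3h^{3/2}+O(h\log h)\big)$.

### 6.2 An Integrator Chain with Small Residuals

Let $\lambda=1$ and $L\le1$, so that the plant is a chain of integrators with small residual nonlinearities. Then $u_0=\log(1/L)$ and, up to absolute constant factors,
$$\log\mathcal M=\sum_{k=1}^{h-1}\frac{\pi^2k/4}{\varphi(k)+u_0}\asymp\frac{h^2}{\log(1/L)+\sqrt h}.$$
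By Corollary 5.5, an overshoot $h^{O(h)}$ can be guaranteed as $h\to\infty$ if and only if $\log(1/L)=\Omega(h/\log h)$. Residuals that are only polynomially small in $h$ leave the leading term $\frac\pi3h^{3/2}$ unchanged.

## 7 Conclusion

For strict-feedback systems with known constant input gains and a known Lipschitz bound, backstepping with tapered gains gives global exponential $\delta$-ISS without data. Suppose that $\max\{L,\lambda\}\ge\max_{k<h}|b_k|$ and that the additive external input is unrestricted in amplitude. Then the worst-case overshoot of this design is optimal among all admissible controllers, up to a factor $h^{O(h)}$. For unit input gains and fixed $L$ and $\lambda$, the logarithm of the optimal overshoot is $\frac\pi3h^{3/2}+O(h\log h)$. We have not determined the next term of this expansion, or the corresponding law for state-dependent input gains.
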